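\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ext}[1]{[\![#1]\!]}
\newcommand{\itn}[1]{(\![#1]\!)}
\newcommand{\HH}{\mathbf H}
\newcommand{\FALC}{\ensuremath{\mathrm{LE}\text{-}\mathcal{FALC}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\bd}{\blacklozenge}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}

\title{Optimal Model Size for ABoxes\\ in Fuzzy Lattice-based Description Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fuzzy lattice-based description logic \FALC{} was recently proposed by Ding and Manoorkar, together with a tableaux algorithm that builds a model of polynomial size for each consistent ABox. In this work, we determine how small the models can be made. Fix a finite non-empty set of modal operators and any non-trivial complete Heyting algebra of truth values. We show that every consistent ABox of size $n$ has a model with $O(n^2/\log n)$ objects and features and $O(n^3/\log n)$ non-zero relation entries. We construct ABoxes all of whose models reach both bounds, up to a constant factor. As a result, every algorithm that lists the non-zero entries of a model, including the tableaux algorithm, needs $\Omega(n^3/\log n)$ steps in the worst case. Consistency itself can be decided in $O(n^2)$ steps, where an operation on truth values counts as one step.
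\end{abstract}

\section{Introduction}

In most description logics a concept denotes a set of individuals. In lattice-based description logics it denotes a formal concept of a table of objects and features, so conjunction and disjunction need not distribute over each other. A model is a small database: a table recording which objects have which features, and one further table for each modal operator.

In \cite{berg}, van der Berg et al.\ defined the logic $\mathrm{LE}$-$\mathcal{ALC}$ on this semantics. In \cite{DM}, Ding and Manoorkar defined its fuzzy version \FALC, in which the entries of the tables come from a Heyting algebra $\HH$, following the many-valued semantics of \cite{vague}. Both papers check the consistency of an ABox by a tableaux algorithm that writes down the non-zero entries of a model, and both conclude that consistent ABoxes have models of polynomial size. Query answering for the crisp logic is studied in \cite{query}. For the underlying lattice-based modal logics, the finite model property is proved in \cite{greco}, and further terminating tableaux are given in \cite{refut}. To our knowledge, no superlinear lower bound on the size of models was known, either in the crisp or in the fuzzy case.

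In this work, we find the exact order of growth. For a fixed finite non-empty set of modal operators, the smallest models of an ABox of size $n$ have, in the worst case,
\[
\Theta(n^2/\log n)\ \text{ individuals}\qquad\text{and}\qquad \Theta(n^3/\log n)\ \text{ non-zero entries}.
\]
This holds over every non-trivial complete Heyting algebra, with constants independent of the algebra. So in the worst case additional truth values do not force larger models, and even infinitely many of them do not allow smaller ones. The lower bounds need only two assertions and one modal operator.

We also decide consistency in $O(n^2)$ steps, counting operations in $\HH$ at unit cost. Writing down a model is therefore unconditionally harder than deciding whether one exists. No refinement of the tableaux rules that still lists a model can give an optimal decision procedure.

Several ingredients adapt known ideas. Our algorithm is a graded modal version of Whitman's procedure for free lattices \cite{whitman}, in its tabulated form \cite{FJN}. It treats modal operators by derivatives in the style of Brzozowski \cite{brz}. Building a context out of derivable inequalities is the method of residuated frames \cite{GJ,greco}, and is also the role of the classifying individuals of \cite{berg,DM}. The lower bound is a fooling set argument in the sense of communication complexity \cite{KN}. The new steps are the hard ABoxes, a way of choosing witnesses that makes the fooling argument work over every $\HH$, and a compression of the individuals needed for $I$-compatibility, which gives the matching upper bounds.

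\paragraph{Structure of the paper.} Section \ref{sec:prelim} recalls the logic and its semantics. Section \ref{sec:size} states the main theorem. Section \ref{sec:examples} constructs the ABoxes that have only large models. Section \ref{sec:algo} presents the quadratic algorithm. Section \ref{sec:sound} proves its soundness by building small models. Section \ref{sec:complete} proves its completeness and derives the main theorem.

\section{Preliminaries}\label{sec:prelim}

In this section, we fix notation and recall the definitions of \cite{DM}. Throughout, $\HH$ is a complete Heyting algebra with $0\neq1$. Complete distributivity, which is assumed in \cite{DM}, will not be needed. We fix finite sets $\mathcal G$ of boxes and $\mathcal F$ of diamonds, not both empty. Constants in asymptotic notation depend only on $|\mathcal G|+|\mathcal F|$. Logarithms are binary.

\subsection{Many-valued enriched formal contexts}

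An \emph{$\HH$-valued formal context} consists of non-empty sets $A$ of objects and $X$ of features, and a map $I:A\times X\to\HH$. A \emph{formal concept} $c$ consists of an \emph{extension} $\ext c:A\to\HH$ and an \emph{intension} $\itn c:X\to\HH$ such that
\[
\ext c(a)=\bigwedge_x\big(\itn c(x)\to I(a,x)\big),\qquad
\itn c(x)=\bigwedge_a\big(\ext c(a)\to I(a,x)\big).
\]
The extensions include the columns $I(\cdot,x)$, and they are closed under arbitrary pointwise meets and under $\alpha\to(\cdot)$ for $\alpha\in\HH$. The same holds for the intensions and the rows $I(a,\cdot)$. Ordered by their extensions, the formal concepts form a complete lattice, in which $\ext{c\wedge e}=\ext c\wedge\ext e$ and $\itn{c\vee e}=\itn c\wedge\itn e$. We write $\mathbf a$ for the concept with intension $I(a,\cdot)$, and $\mathbf x$ for the concept with extension $I(\cdot,x)$.

An \emph{enriched} context also has relations $R_\Box:A\times X\to\HH$ for $\Box\in\mathcal G$ and $R_\Diamond:X\times A\to\HH$ for $\Diamond\in\mathcal F$. These must be \emph{$I$-compatible}: all $R_\Box(\cdot,x)$ and $R_\Diamond(x,\cdot)$ are extensions, and all $R_\Box(a,\cdot)$ and $R_\Diamond(\cdot,a)$ are intensions. By closure under $\alpha\to(\cdot)$, this agrees with \cite[Definition 2]{DM}. The closure properties also show that the following formulas define formal concepts:
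\begin{align*}
\ext{\Box c}(a)&=\textstyle\bigwedge_x(\itn c(x)\to R_\Box(a,x)),&
\itn{\Diamond c}(x)&=\textstyle\bigwedge_a(\ext c(a)\to R_\Diamond(x,a)),\\
\itn{\bd c}(x)&=\textstyle\bigwedge_a(\ext c(a)\to R_\Box(a,x)),&
\ext{\blacksquare c}(a)&=\textstyle\bigwedge_x(\itn c(x)\to R_\Diamond(x,a)),\\
\ext{\alpha\Rightarrow c}(a)&=\alpha\to\ext c(a),&
\itn{\alpha\cdot c}(x)&=\alpha\to\itn c(x).
\end{align*}
The \emph{dual} of a definition or statement exchanges objects with features, meets of concepts with joins, boxes with diamonds, and $\Rightarrow$ with $\cdot$. It leaves $\HH$ unchanged.

We use the degree of inclusion between concepts (cf.~\cite{belo}):
\[
d(c,e)=\bigwedge_{a,x}\big((\ext c(a)\wedge\itn e(x))\to I(a,x)\big)
=\bigwedge_a\big(\ext c(a)\to\ext e(a)\big)
=\bigwedge_x\big(\itn e(x)\to\itn c(x)\big).
\]

\begin{lemma}\label{lem:d}
The following hold in every enriched context.
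\begin{enumerate}
\item $d(c,e)=1$ iff $c\le e$, and $d(c,e)\wedge d(e,f)\le d(c,f)$.
\item $d(c,e\wedge f)=d(c,e)\wedge d(c,f)$ and $d(c\vee e,f)=d(c,f)\wedge d(e,f)$. Moreover, $d(c,\alpha\Rightarrow e)=\alpha\to d(c,e)=d(\alpha\cdot c,e)$.
\item $d(\bd c,e)=d(c,\Box e)$ and $d(\Diamond c,e)=d(c,\blacksquare e)$.
\item $\ext c(a)=d(\mathbf a,c)$, $\itn c(x)=d(c,\mathbf x)$, $I(a,x)=d(\mathbf a,\mathbf x)$, $R_\Box(a,x)=d(\mathbf a,\Box\mathbf x)$ and $R_\Diamond(x,a)=d(\Diamond\mathbf a,\mathbf x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Items 1 and 2, and the first three equations of item 4, are read off from the expressions for $d$. Both $d(\bd c,e)$ and $d(c,\Box e)$ equal $\bigwedge_{a,x}((\ext c(a)\wedge\itn e(x))\to R_\Box(a,x))$. If $e$ is the concept with intension $R_\Box(a,\cdot)$, then $\ext{\Box\mathbf x}(a)=d(e,\mathbf x)=\itn e(x)=R_\Box(a,x)$. The remaining equations are dual.
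\end{proof}

It follows that $d$ is antitone in its first argument and monotone in its second, and that $\alpha\le d(\alpha\Rightarrow c,c)$. By items 2 and 3, $\Box$ preserves all meets and commutes with $\alpha\Rightarrow(\cdot)$.

\subsection{Description logic \FALC}

\emph{Concepts} are generated from concept names $p$ by
\[
C::=p\mid C\wedge C\mid C\vee C\mid\Box C\mid\Diamond C\qquad(\Box\in\mathcal G,\ \Diamond\in\mathcal F),
\]
where $\Box C$ and $\Diamond C$ abbreviate $[R_\Box]C$ and $\langle R_\Diamond\rangle C$. As in \cite{DM}, there are no top and bottom concepts. For an object name $b$ and a feature name $y$, the \emph{ABox terms} are $b:C$, $y::C$, $I(b,y)$, $R_\Box(b,y)$ and $R_\Diamond(y,b)$. An \emph{ABox} is a finite set of \emph{positive} assertions $\alpha\le t$ and \emph{negative} assertions $\alpha\not\le t$, where $\alpha\in\HH$ and $t$ is an ABox term.

An \emph{interpretation} is an enriched context together with an assignment of objects, features and formal concepts to the names. We use the same symbol for an expression and its denotation. The value of $b:C$ is $\ext C(b)$, the value of $y::C$ is $\itn C(y)$, and the value of a relational term is the corresponding entry. An interpretation is a \emph{model} of an ABox if these values satisfy all its assertions. An ABox is \emph{consistent} if it has a model.

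\section{Size of \FALC{} models}\label{sec:size}

The \emph{size} of an ABox is its number of symbols, where each name and each truth value counts as one symbol. The \emph{individuals} of a model are its objects and features. Its \emph{entries} are the cells of the tables $I$, $R_\Box$ and $R_\Diamond$. Our main result is the following.

\begin{theorem}[Optimal model size]\label{thm:main}
Let $\HH$ be a non-trivial complete Heyting algebra, and let $\mathcal G\cup\mathcal F$ be fixed, finite and non-empty.
\begin{enumerate}
\item Every consistent ABox of size $n$ has a model with $O(n^2/\log n)$ individuals and $O(n^3/\log n)$ non-zero entries.
\item For all sufficiently large $n$ there is a consistent ABox of size at most $n$ whose models all have $\Omega(n^2/\log n)$ individuals and $\Omega(n^3/\log n)$ non-zero entries in $I$. It consists of two assertions, uses one modal operator, and mentions only the truth value $1$.
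\end{enumerate}
The implied constants do not depend on $\HH$.
\end{theorem}

\section{Examples of ABoxes with only large models}\label{sec:examples}

In this section, we construct the ABoxes for Theorem \ref{thm:main}(2). We assume that some $\Box\in\mathcal G$ is available. Otherwise, one uses the dual construction.

Let $m\ge2$, $N=2^m$ and $k=\lfloor N/m\rfloor$. Let $g_1,\dots,g_N$ be a Gray code, that is, a list of all vectors in $\{0,1\}^m$ in which $g_j$ and $g_{j+1}$ differ in exactly one coordinate $i_j$. From the concept names $q$ and $z_i,p_i^0,p_i^1$, for $1\le i\le m$, define
\begin{align*}
P_i^\epsilon&=p_i^\epsilon\wedge\bigwedge_{l\ne i}z_l\qquad(\epsilon\in\{0,1\}),\\
T_N&=q\vee\bigvee_{i=1}^m p_i^{g_N(i)},\qquad
T_j=q\vee p_{i_j}^{g_j(i_j)}\vee(z_{i_j}\wedge T_{j+1})\quad(1\le j<N),\\
Q_{2N}&=q,\qquad Q_N=\Box Q_{N+1},\qquad Q_r=q\wedge\Box Q_{r+1}\quad(0\le r<2N,\ r\ne N),\\
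S&=Q_0\ \wedge\ \Box^N\bigwedge_{i=1}^m z_i\ \wedge\ \Box^{N-k}\bigwedge_{i=1}^m\big(\Box^kP_i^0\vee\Box^kP_i^1\big).
\end{align*}
The ABox is
\[
\A_m=\{\,1\le b:S,\quad 1\not\le b:\Box^NT_1\,\}.
\]
Its size is $\Theta(N+mk+m^2)=\Theta(N)$. Appendix \ref{app:model} gives a two-valued model of $\A_m$, and Corollary \ref{cor:crisp} will transfer consistency to every $\HH$.

The idea is as follows. The last conjunct of $S$ carries $m$ binary choices through $k$ boxes, at a cost of $O(mk)$ symbols. The Gray code lets $T_1$ run through all $N$ combinations of these choices at constant cost each. A model then needs a separate feature for every combination at each of $k+1$ modal depths. The conjunct $Q_0$ prevents a feature from serving at two depths.

Over an arbitrary $\HH$, one feature could witness several failed inclusions, each to a different degree. The next lemma excludes this when the failures are nested.

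\begin{lemma}\label{lem:witness}
Let $(o_1,f_1),\dots,(o_r,f_r)$ be pairs of formal concepts with
$1\ne d(o_1,f_1)\ge d(o_2,f_2)\ge\dots\ge d(o_r,f_r)$.
There are objects $a_1,\dots,a_r$ and features $x_1,\dots,x_r$ such that, for all $i,j$:
\begin{enumerate}
\item if $i<j$ and $o_j\le f_i\vee f_j$, then $x_i\ne x_j$;
\item if $i<j$ and $o_i\le f_j$, then $a_i\ne a_j$;
\item if $o_i\le f_j$, then $I(a_i,x_j)\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\gamma_0=1$. Suppose that $\gamma_{i-1}\not\le d(o_i,f_i)$, as is the case for $i=1$. By the first expression for $d$, there are $a_i$ and $x_i$ with
\begin{equation}\label{eq:gamma}
\gamma_i:=\gamma_{i-1}\wedge\ext{o_i}(a_i)\wedge\itn{f_i}(x_i)\ \not\le\ I(a_i,x_i).
\end{equation}
Since $\gamma_i\wedge d(o_i,f_i)\le I(a_i,x_i)$, we have $\gamma_i\not\le d(o_i,f_i)$. If $i<r$, it follows that $\gamma_i\not\le d(o_{i+1},f_{i+1})$, and the construction continues. We obtain $\gamma_1\ge\dots\ge\gamma_r\ne0$.

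Under the assumptions of item 1, $x_i=x_j$ would give $\gamma_j\le\ext{o_j}(a_j)\wedge\itn{f_i\vee f_j}(x_j)\le I(a_j,x_j)$. Under those of item 2, $a_i=a_j$ would give $\gamma_j\le\ext{o_i}(a_j)\wedge\itn{f_j}(x_j)\le I(a_j,x_j)$. Both contradict \eqref{eq:gamma}. For item 3, we have $\gamma_r\le\ext{o_i}(a_i)\wedge\itn{f_j}(x_j)\le I(a_i,x_j)$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Every model of $\A_m$ has more than $N^2/m$ features and more than $N^3/m$ non-zero entries in $I$.
\end{theorem}
\begin{proof}
Three families of inequalities hold in every interpretation:
\begin{align}
P_i^{g_j(i)}&\le T_j&&(1\le i\le m,\ 1\le j\le N),\label{eq:P}\\
S\wedge\Box^NT_{j+1}&\le\Box^NT_j&&(1\le j<N),\label{eq:nest}\\
S&\le\Box^rT_j&&(0\le r\le2N,\ r\ne N,\ 1\le j\le N).\label{eq:Q}
\end{align}
We prove \eqref{eq:P} by downward induction on $j$. It is immediate if $j=N$ or $i=i_j$. Otherwise $g_j(i)=g_{j+1}(i)$, so $P_i^{g_j(i)}\le z_{i_j}\wedge T_{j+1}\le T_j$. Inequality \eqref{eq:nest} follows from $S\le\Box^Nz_{i_j}$, since $\Box$ preserves meets. Inequality \eqref{eq:Q} follows from $Q_0\le\Box^rq$ and $q\le T_j$.

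Fix a model of $\A_m$, so that $\mathbf b\le S$. For $0\le s\le N$ and $1\le j\le N$, put
\[
o_s=\bd^s\mathbf b,\qquad f_{s,j}=\Box^{N-s}T_j.
\]
By Lemma \ref{lem:d}, $d(o_s,f_{s,j})=\ext{\Box^NT_j}(b)$. This value is independent of $s$, differs from $1$ for $j=1$, and is non-increasing in $j$ by \eqref{eq:nest}. So Lemma \ref{lem:witness} applies to the pairs $(o_s,f_{s,j})$, listed in non-decreasing order of $j$. Let $a_{s,j}$ and $x_{s,j}$ be the resulting individuals.

By \eqref{eq:Q} with $r=N+s-s'$ and adjunction,
\begin{equation}\label{eq:depths}
o_s\le f_{s',j}\qquad\text{whenever }s\ne s'.
\end{equation}
Next, let $s=N-k+h$ with $0\le h\le k$, and let $j\ne j'$. Choose $i$ with $g_j(i)\ne g_{j'}(i)$. By the last conjunct of $S$, \eqref{eq:P} and monotonicity,
\[
S\le\Box^{N-k}(\Box^kT_j\vee\Box^kT_{j'})
=\Box^{N-k}(\Box^hf_{s,j}\vee\Box^hf_{s,j'})
\le\Box^s(f_{s,j}\vee f_{s,j'}).
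\]
Hence $o_s\le f_{s,j}\vee f_{s,j'}$. Together with \eqref{eq:depths}, this gives $o_s\le f_{s',j'}\vee f_{s,j}$ whenever $s\ge N-k$ and $(s,j)\ne(s',j')$.

By Lemma \ref{lem:witness}(1), the features $x_{s,j}$ with $s\ge N-k$ are pairwise distinct. There are $(k+1)N>N^2/m$ of them. By \eqref{eq:depths} and Lemma \ref{lem:witness}(2), the objects $a_{0,1},\dots,a_{N,1}$ are pairwise distinct. By \eqref{eq:depths} and Lemma \ref{lem:witness}(3), each $x_{s,j}$ has a non-zero entry with each of the $N$ objects $a_{s',1}$, $s'\ne s$.
\end{proof}

\begin{remark}
The bounds remain valid when size is measured in bits. In the reflected Gray code, coordinate $i$ changes $2^{m-i}$ times, so $\sum_j i_j<2N$. Thus $\A_m$ has length $O(N)$ even if all indices are written in unary.
\end{remark}

\section{Quadratic algorithm for checking consistency of ABoxes}\label{sec:algo}

In this section, we give an algorithm that computes the least value that the positive assertions allow for each negated ABox term. Its table will be the core of our small models. Fix an ABox $\A$ of size $n$.

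\subsection{Left and right terms}

We first remove the positive relational assertions. Using a fresh concept name $p$ each time, replace
\begin{align*}
\alpha\le I(b,y)&\quad\text{by}\quad\alpha\le b:p,\quad 1\le y::p;\\
\alpha\le R_\Box(b,y)&\quad\text{by}\quad\alpha\le b:\Box p,\quad 1\le y::p;\\
\alpha\le R_\Diamond(y,b)&\quad\text{by}\quad\alpha\le y::\Diamond p,\quad 1\le b:p.
\end{align*}
For every name $b$ (resp.\ $y$) of $\A$, also add $1\le b:p$ (resp.\ $1\le y::p$) with $p$ fresh. The new assertions imply the old ones. Conversely, by Lemma \ref{lem:d}(4), a model of the old ABox satisfies the new one once each fresh $p$ is interpreted as the appropriate $\mathbf y$ or $\mathbf b$. The size stays $O(n)$. From now on we assume that $\A$ is \emph{normalized} in this way.

\emph{Left terms} are built like concepts, with the additional constructors $\alpha\Rightarrow C$. \emph{Right terms} are built like concepts, with the additional constructors $\alpha\cdot D$. We call these constructors, and their labels $\alpha$, \emph{scalars}. There are also a dummy left term $\top$ and a dummy right term $\bot$. They denote the greatest and the least concept, and never occur inside other terms. Put
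\[
\hat b=\bigwedge\{\alpha\Rightarrow C\mid(\alpha\le b:C)\in\A\},\qquad
\hat y=\bigvee\{\alpha\cdot D\mid(\alpha\le y::D)\in\A\},
\]
bracketed in any way. To each ABox term $t$ we assign a left term $C_t$ and a right term $D_t$:
\[
\begin{array}{c|ccccc}
t&b:D&y::C&I(b,y)&R_\Box(b,y)&R_\Diamond(y,b)\\\hline
(C_t,D_t)&(\hat b,D)&(C,\hat y)&(\hat b,\hat y)&(\hat b,\Box\hat y)&(\Diamond\hat b,\hat y)
\end{array}
\]

The \emph{derivative} $\partial_\Box$ of a left term is defined as follows. We put $\partial_\Box(\Box C)=C$. We put $\partial_\Box C=\top$ if $C$ is $\top$, is a concept name, or begins with a modal operator other than $\Box$. Finally, $\partial_\Box$ commutes with $\wedge$, $\vee$ and scalars, subject to the simplifications
\[
C\wedge\top=\top\wedge C=C,\qquad C\vee\top=\top\vee C=\top,\qquad(\alpha\Rightarrow\top)=\top.
\]
The derivative $\partial_\Diamond$ of a right term is defined dually.

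We now define $\val(C,D)\in\HH$ for a left term $C$ and a right term $D$. It is $0$ if $C=\top$ or $D=\bot$. It is $1$ if $C$ and $D$ are the same concept name. Otherwise, it is the join of all applicable values in the following table, the empty join being $0$.
\[
\begin{array}{l|l||l|l}
C&\text{value}&D&\text{value}\\\hline
C_1\wedge C_2&\val(C_1,D)\vee\val(C_2,D)&D_1\vee D_2&\val(C,D_1)\vee\val(C,D_2)\\
C_1\vee C_2&\val(C_1,D)\wedge\val(C_2,D)&D_1\wedge D_2&\val(C,D_1)\wedge\val(C,D_2)\\
\alpha\Rightarrow C_1&\alpha\wedge\val(C_1,D)&\alpha\cdot D_1&\alpha\wedge\val(C,D_1)\\
\Diamond C_1&\val(C_1,\partial_\Diamond D)&\Box D_1&\val(\partial_\Box C,D_1)
\end{array}
\]
Derivatives do not increase size, so the recursion is well founded.

\medskip
\noindent\textbf{Algorithm 1.} Normalize $\A$. If $\alpha\le\val(C_t,D_t)$ for some negative assertion $\alpha\not\le t$ of $\A$, return ``inconsistent''. Otherwise, return ``consistent''.

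\subsection{Levels}

We view terms as syntax trees. A node is on the \emph{surface} if no modal operator lies strictly above it. An \emph{atom} is a surface node labelled by a concept name or a modal operator.

For each word $v$ over $\mathcal G\cup\mathcal F$ we define a forest $\Gamma_v$ of left terms and a forest $\Delta_v$ of right terms. For the empty word $\varepsilon$, they consist of the terms $C_t$ and $D_t$, respectively, for the negative assertions $\alpha\not\le t$ of $\A$, without repetitions. Their total size is $O(n)$, because each $\hat b$ or $\hat y$ is used in a bounded number of distinct terms. The other forests are obtained recursively.
\begin{enumerate}
\item $\Delta_{v\Box}$ consists of the arguments $D$ of the atoms $\Box D$ of $\Delta_v$.
\item $\Gamma_{v\Box}$ is obtained from $\Gamma_v$ in three steps. Delete each surface node whose term has $\partial_\Box$-derivative $\top$, an atom being deleted with its whole subtree. Contract each $\wedge$-node that is left with one child. Replace each remaining atom $\Box C$ by $C$.
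\item $\Gamma_{v\Diamond}$ and $\Delta_{v\Diamond}$ are defined dually to items 1 and 2.
\end{enumerate}
In item 2, the tree of each undeleted surface node $C$ turns into $\partial_\Box C$.

A \emph{level} is a word $v$ such that $v=\varepsilon$ or one of $\Gamma_v,\Delta_v$ is non-empty. Prefixes of levels are levels. Let $\C_v$ consist of $\top$ and the terms at the surface nodes of $\Gamma_v$. Let $\D_v$ consist of $\bot$ and the terms at the surface nodes of $\Delta_v$. Then
\begin{equation}\label{eq:closure}
C\in\C_v\ \text{ implies }\ \partial_\Box C\in\C_{v\Box},\qquad
\Box D\in\D_v\ \text{ implies }\ D\in\D_{v\Box},
\end{equation}
and dually for $\Diamond$. For a level $v$, let $r_v$ be the number of scalar nodes in $\Gamma_v$ and $\Delta_v$, and let $n_v$ be the number of their surface nodes plus $r_v+2$. Thus $|\C_v|+|\D_v|+r_v\le n_v$. Let $M$ be the sum of $n_v$ over all levels.

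\begin{lemma}\label{lem:linear}
$M=O(n)$.
\end{lemma}
\begin{proof}
Let $\ell_v$ be the number of atoms in $\Gamma_v$ and $\Delta_v$. These atoms are distinct nodes of the initial forests, and the modal operators strictly above each of them there spell $v$. Hence $\sum_v\ell_v=O(n)$.

In the initial forests, each branch contains at most one scalar, and each scalar lies below at most one modal operator. So at a level $v\ne\varepsilon$ all scalars are on the surface and no two lie on one branch. This gives $r_v\le\ell_v$. There are also at most $\ell_v$ binary surface nodes, and $\ell_v\ge1$. Therefore $n_v\le4\ell_v+2\le6\ell_v$. Finally, $n_\varepsilon=O(n)$.
\end{proof}

\begin{theorem}[Termination]\label{thm:time}
Algorithm 1 can be carried out in $O(n^2)$ steps on a random access machine, counting each meet, join and comparison in $\HH$ as one step.
\end{theorem}
\begin{proof}
There are $O(n)$ levels. The forests of each level, with pointers from nodes to their derivatives, can be built in $O(n)$ steps. Tabulate $\val$ on the pairs of a left and a right surface node of the same level. Treat longer levels first, and children before parents within a level. By \eqref{eq:closure}, each value is obtained from a bounded number of earlier ones. The table has at most $\sum_vn_v^2\le M^2$ values.
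\end{proof}

\section{Soundness of the algorithm}\label{sec:sound}

In this section, we build a small model whenever Algorithm 1 returns ``consistent''. The table of $\val$ supplies $O(n)$ objects and features. All further unnamed individuals serve to make the modal relations $I$-compatible, and our task is to keep their number low.

Let $\HH_v$ be the sublattice of $\HH$ generated by $0$, $1$ and the scalars of level $v$. It is finite and distributive, and it contains the corresponding lattice of each level extending $v$. An \emph{ideal} of level $v$ is a map $u:\C_v\to\HH_v$ such that
\begin{equation}\label{eq:ideal}
\begin{aligned}
u(\top)&\le u(C),&u(C_1)\vee u(C_2)&\le u(C_1\wedge C_2),\\
\alpha\wedge u(C)&\le u(\alpha\Rightarrow C),\qquad&u(C_1)\wedge u(C_2)&\le u(C_1\vee C_2),
\end{aligned}
\end{equation}
whenever the term on the right belongs to $\C_v$. \emph{Filters} $w:\D_v\to\HH_v$ are defined dually. By the definition of $\val$, the map $\val(\cdot,D)$ is an ideal for each $D\in\D_v$, and $\val(C,\cdot)$ is a filter for each $C\in\C_v$.

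If $u$ is an ideal of level $v\Box$, then $u\circ\partial_\Box$ is an ideal of level $v$. Indeed, consider a meet, join or scalar term in $\C_v$. If none of its arguments has derivative $\top$, the required inequality is an instance of \eqref{eq:ideal} for $u$. Otherwise it follows from the simplification rules, because $u(\top)$ is the least value of $u$.

We define sets $U_v$ of ideals by recursion, starting from the longest levels. Let $X_v$ consist of a feature $x_D$ for each $D\in\D_v$, together with the members of $U_v$. Each $x\in X_v$ determines an ideal $u_x$: we put $u_{x_D}=\val(\cdot,D)$, and $u_x=x$ for $x\in U_v$. An ideal of level $v$ is \emph{inherited} if it equals $u_x\circ\partial_\Box$ for some level $v\Box$ and some $x\in X_{v\Box}$. We let $U_v$ be whichever of the following two sets has fewer elements, breaking ties arbitrarily:
\begin{enumerate}
\item the set of inherited ideals, together with the constant map $1$;
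\item the set of all ideals with values in $\{\gamma,1\}$, where $\gamma$ ranges over the joins of sets of scalars of level $v$, including the empty join.
\end{enumerate}
In both cases $1\in U_v$. Dually, we define sets $W_v$ of filters, sets of objects $A_v=\{a_C\mid C\in\C_v\}\cup W_v$, and a filter $w_a$ for each $a\in A_v$.

\begin{lemma}\label{lem:compress}
Every inherited ideal of level $v$ is the pointwise meet of a non-empty subset of $U_v$. Moreover, $\sum_v|X_v|\le M^2/\log M$. The dual statements hold for $W_v$ and $A_v$.
\end{lemma}
\begin{proof}
The first claim needs proof only when $U_v$ is the second set. Let $\gamma\ne1$ be meet-irreducible in $\HH_v$. By distributivity, every element of $\HH_v$ is a meet of joins of scalars, so $\gamma$ is a join of scalars. For $\beta\in\HH_v$, let $\pi_\gamma(\beta)=\gamma$ if $\beta\le\gamma$, and $\pi_\gamma(\beta)=1$ otherwise. This map is monotone and satisfies $\beta\le\pi_\gamma(\beta)$. It preserves binary meets, since $\gamma$ is meet-prime. These three properties show that $\pi_\gamma\circ u$ satisfies \eqref{eq:ideal} whenever $u$ does, so $\pi_\gamma\circ u\in U_v$. Every element of $\HH_v$ is the meet of the meet-irreducibles above it. Hence $u=\bigwedge_\gamma\pi_\gamma\circ u$.

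For the second claim, the size of the first set gives $|X_v|\le n_v+\sum_\Box|X_{v\Box}|$, where the sum is over the levels $v\Box$. By induction, $|X_v|$ is at most the sum of $n_{v'}$ over the levels $v'$ with prefix $v$, so $|X_v|\le M$. The size of the second set gives $|X_v|\le|\D_v|+2^{r_v+|\C_v|}\le2^{n_v}$. Now
\[
\min(M,2^{n_v})\le n_v\,\frac{M}{\log M}.
\]
This is clear if $n_v\ge\log M$. Otherwise it holds because $n_v\ge2$ and $2^s/s$ is increasing for $s\ge2$. Summing over $v$ proves the claim.
\end{proof}

We now construct an interpretation of the concept names.
\begin{enumerate}
\item $A$ and $X$ are the disjoint unions of the sets $A_v$ and $X_v$ over all levels. The individuals $a_C$ and $x_D$ are called \emph{main}, and the others \emph{auxiliary}. A term that occurs at several levels has a separate individual at each.
\item If $a$ and $x$ are both auxiliary, then $I(a,x)=0$. Otherwise, if their levels differ, then $I(a,x)=1$. Within one level, $I(a_C,x)=u_x(C)$ and $I(a,x_D)=w_a(D)$. Both formulas give $I(a_C,x_D)=\val(C,D)$.
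\item If $a$ is auxiliary, then $R_\Box(a,\cdot)=0$. Let $a_C$ have level $v$. If $v\Box$ is a level, then $R_\Box(a_C,\cdot)=I(a_{\partial_\Box C},\cdot)$, where $a_{\partial_\Box C}$ has level $v\Box$. Otherwise $R_\Box(a_C,\cdot)=1$. The relations $R_\Diamond$ are defined dually.
\item The intension of a concept name $p$ is the meet of the rows $I(a_p,\cdot)$ over all levels $v$ with $p\in\C_v$.
\end{enumerate}

\begin{lemma}\label{lem:compat}
The relations $R_\Box$ and $R_\Diamond$ are $I$-compatible.
\end{lemma}
\begin{proof}
By duality it suffices to treat $R_\Box$. Each row of $R_\Box$ is a row of $I$, the constant $1$, or the constant $0$. The first two are intensions. Every column of $I$ contains a zero: a main feature has one at the object $a_\top$ of its level, and an auxiliary feature has one at each auxiliary object. So the constant $0$ is the meet of all rows of $I$, and is an intension too.

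Now let $x\in X_{v'}$. The column $R_\Box(\cdot,x)$ is $0$ on the auxiliary objects, and $1$ on the main objects of every level $v$ with $v\Box\ne v'$. If $v'$ does not end in $\Box$, this is the column of $I$ at the auxiliary feature $1\in U_\varepsilon$. Suppose that $v'=v\Box$. On the main objects of level $v$, the column is then the inherited ideal $u_x\circ\partial_\Box$. The column of $I$ at $u\in U_v$ is $0$ on the auxiliary objects, $u$ on the main objects of level $v$, and $1$ elsewhere. By Lemma \ref{lem:compress}, $R_\Box(\cdot,x)$ is a non-empty meet of such columns, so it is an extension.
\end{proof}

\begin{lemma}\label{lem:truth}
Let $v$ be a level, $C\in\C_v\setminus\{\top\}$ and $D\in\D_v\setminus\{\bot\}$. In the interpretation above, $\mathbf a_C\le C$ and $D\le\mathbf x_D$. Consequently, $d(C,D)\le\val(C,D)$.
\end{lemma}
\begin{proof}
Note that $\mathbf a_C\le C$ is equivalent to $\itn C\le I(a_C,\cdot)$, and also to $\ext C(a_C)=1$. We use induction on terms, for all levels at once.

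For a concept name, $\mathbf a_p\le p$ holds by definition. Also $I(a_p,x_p)=1$ whatever the levels of $a_p$ and $x_p$ are. Thus $\itn p(x_p)=1$, that is, $p\le\mathbf x_p$. In the inductive step we treat left terms, the case of right terms being dual.

\noindent 1. \emph{Meets, joins and scalars.} Every column of $I$, restricted to the main objects of level $v$, is an ideal. For a feature of another level it is the constant $1$. So \eqref{eq:ideal} gives
\[
\mathbf a_{C_1\wedge C_2}\le\mathbf a_{C_1}\wedge\mathbf a_{C_2},\qquad
\mathbf a_{C_1\vee C_2}\le\mathbf a_{C_1}\vee\mathbf a_{C_2},\qquad
\alpha\le d(\mathbf a_{\alpha\Rightarrow C_1},\mathbf a_{C_1}).
\]
The last inequality says that $\mathbf a_{\alpha\Rightarrow C_1}\le\alpha\Rightarrow\mathbf a_{C_1}$. The induction hypothesis now gives the claim.

\noindent 2. \emph{$C=\Box C_1$.} Then $v\Box$ is a level and $R_\Box(a_C,\cdot)=I(a_{C_1},\cdot)$. This row is at least $\itn{C_1}$ by the induction hypothesis, so $\ext{\Box C_1}(a_C)=1$.

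\noindent 3. \emph{$C=\Diamond C_1$.} Then $C_1\in\C_{v\Diamond}$, and $\ext{C_1}(a_{C_1})=1$ for the object $a_{C_1}$ of that level. Hence $\itn C(x)\le R_\Diamond(x,a_{C_1})$ for all $x$, and it suffices to show $R_\Diamond(x,a_{C_1})\le I(a_C,x)$. If $x$ is auxiliary, the left side is $0$. If $x$ is main and not of level $v$, the right side is $1$. If $x=x_E$ with $E\in\D_v$, the inequality reads $\val(C_1,\partial_\Diamond E)\le\val(\Diamond C_1,E)$, which holds by definition.

Finally, $d(C,D)\le d(\mathbf a_C,\mathbf x_D)=I(a_C,x_D)=\val(C,D)$.
\end{proof}

It remains to interpret the individual names. We use the following variant of the construction in \cite[Lemma 4]{DM}.

\begin{lemma}\label{lem:add}
Let $(c_b)_b$ and $(c_y)_y$ be families of formal concepts of an enriched context. The context can be extended to an enriched context with one new object for each $b$ and one new feature for each $y$, keeping all old entries, so that
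\[
I(b,y)=d(c_b,c_y),\qquad R_\Box(b,y)=d(c_b,\Box c_y),\qquad R_\Diamond(y,b)=d(\Diamond c_b,c_y).
\]
Moreover, there is a map $c\mapsto c'$ from old to new formal concepts that commutes with $\wedge,\vee,\Box,\Diamond$ and satisfies $\ext{c'}(b)=d(c_b,c)$ and $\itn{c'}(y)=d(c,c_y)$. Here $d$ is computed in the old context.
\end{lemma}
\begin{proof}
See Appendix \ref{app:proof}.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If Algorithm 1 returns ``consistent'', then $\A$ has a model with $O(n^2/\log n)$ individuals and $O(n^3/\log n)$ non-zero entries.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:add} to the context above, with $c_b=\hat b$ and $c_y=\hat y$ for the individual names of $\A$. Interpret these names by the new individuals, and each concept name $p$ by $p'$.

For a positive assertion $\alpha\le b:C$, the value of $b:C$ is $d(\hat b,C)\ge d(\alpha\Rightarrow C,C)\ge\alpha$. Positive assertions about features are dual. For a negative assertion $\alpha\not\le t$, the value of $t$ is $d(C_t,D_t)$. By Lemma \ref{lem:truth}, this is at most $\val(C_t,D_t)$. Since $\alpha\not\le\val(C_t,D_t)$, the assertion holds.

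By Lemmas \ref{lem:linear} and \ref{lem:compress}, the model has at most $2M^2/\log M+n=O(n^2/\log n)$ individuals. All entries between two auxiliary individuals are $0$, in every table. So each non-zero entry involves one of the $O(n)$ main or named individuals, and there are $O(n^3/\log n)$ such entries.
\end{proof}

\section{Completeness of the algorithm}\label{sec:complete}

In this section, we show that the algorithm accepts every consistent ABox, and then collect the consequences.

\begin{lemma}\label{lem:valid}
In every interpretation, $\val(C,D)\le d(C,D)$ for all left terms $C$ and right terms $D$.
\end{lemma}
\begin{proof}
The operation $\Box$ is monotone, preserves meets and the greatest concept, and commutes with $\alpha\Rightarrow(\cdot)$. By induction on $C$, it follows that $C\le\Box\partial_\Box C$, that is, $\bd C\le\partial_\Box C$.

We now follow the recursion defining $\val$, and check that each value in its table is at most $d(C,D)$. The base cases are trivial. For the first three rows, use the induction hypothesis and Lemma \ref{lem:d}(1,2). If $D=\Box D_1$, then
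\[
\val(\partial_\Box C,D_1)\le d(\partial_\Box C,D_1)\le d(\bd C,D_1)=d(C,\Box D_1).
\]
The case $C=\Diamond C_1$ is dual.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If $\A$ is consistent, then Algorithm 1 returns ``consistent''.
\end{theorem}
\begin{proof}
Take a model of the normalized ABox. Each assertion $\alpha\le b:C$ gives $d(\mathbf b,\alpha\Rightarrow C)=\alpha\to\ext C(b)=1$. Hence $\mathbf b\le\hat b$, and dually $\hat y\le\mathbf y$. By Lemma \ref{lem:d}(4) and monotonicity, the value of an ABox term $t$ is at least $d(C_t,D_t)$. By Lemma \ref{lem:valid}, it is at least $\val(C_t,D_t)$. So $\alpha\not\le\val(C_t,D_t)$ for every negative assertion $\alpha\not\le t$ of $\A$.
\end{proof}

\begin{corollary}\label{cor:crisp}
An ABox that mentions only the truth value $1$ is consistent over $\HH$ iff it is consistent over the two-element algebra.
\end{corollary}
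\begin{proof}
On such an ABox, Algorithm 1 computes inside $\{0,1\}$, so its answer does not depend on $\HH$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Item 1 follows from Theorems \ref{thm:sound} and \ref{thm:complete}. For item 2, take the largest $m$ such that $\A_m$ has size at most $n$. Then $N=\Theta(n)$ and $m=\Theta(\log n)$. The ABox $\A_m$ is consistent by Appendix \ref{app:model} and Corollary \ref{cor:crisp}, and Theorem \ref{thm:lower} gives both bounds.
\end{proof}

\begin{corollary}
Any algorithm that lists the non-zero entries of a model for each consistent ABox needs $\Omega(n^3/\log n)$ steps in the worst case. In particular, this holds for the tableaux algorithm of \cite{DM}, in whatever order its rules are applied.
\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{thm:main}(2). By the soundness theorem of \cite[Section 6]{DM}, a clash-free completed tableau yields a model in which an entry is non-zero only if the tableau contains an assertion about that entry. So every completed tableau for $\A_m$ contains more than $N^3/m$ assertions.
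\end{proof}

\begin{remark}
A standard reduction shows that the exponent in Theorem \ref{thm:time} is optimal under the Strong Exponential Time Hypothesis. Consider two families $\mathcal E,\mathcal E'$ of $r$ non-empty subsets of an $h$-element set. Under that hypothesis, for no $\delta>0$ can one decide in time $r^{2-\delta}h^{O(1)}$ whether some $E\in\mathcal E$ and $E'\in\mathcal E'$ are disjoint \cite{williams}. Put $C=\bigvee_{E\in\mathcal E}\bigwedge_{i\in E}p_i$ and $D=\bigwedge_{E'\in\mathcal E'}\bigvee_{i\in E'}p_i$. If there is no disjoint pair, then $C\le D$ holds in all lattices. If there is one, it fails in the two-element lattice. So the ABox $\{1\le b:C,\ 1\not\le b:D\}$, of size $O(rh)$, is consistent iff there is a disjoint pair.
\end{remark}

\section{Conclusions and future directions}

For a fixed non-empty modal signature and every non-trivial complete Heyting algebra, the smallest models of \FALC{} ABoxes have $\Theta(n^2/\log n)$ individuals and $\Theta(n^3/\log n)$ non-zero entries in the worst case, while consistency takes $O(n^2)$ operations. We mention three questions that our proofs leave open.

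\emph{Residuated lattices.} Ding and Manoorkar point out that their results extend to suitable residuated lattices. Lemma \ref{lem:witness} uses the idempotence of conjunction, and Lemma \ref{lem:compress} uses that finitely many truth values generate a finite sublattice. We do not know whether the same orders of growth hold over all such algebras.

\emph{Adjoint operators.} The logarithmic saving comes from Lemma \ref{lem:linear}, which says that all derivatives together have linear size. It is natural to ask whether the saving survives when $\bd$ and $\blacksquare$ are allowed in concepts, as they would be in a lattice-based version of $\mathcal{ALCI}$.

\emph{Query answering.} The table of $\val$ has $O(n^2)$ entries and is, in the worst case, much smaller than any model. It would be useful to know which of the queries of \cite{query} can be answered from such a table directly.

\begin{thebibliography}{99}
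\bibitem{belo} R.~B\v{e}lohl\'avek (2004): \emph{Concept lattices and order in fuzzy logic}. Annals of Pure and Applied Logic 128.
\bibitem{berg} I.~van der Berg, A.~De Domenico, G.~Greco, K.~Manoorkar, A.~Palmigiano \& M.~Panettiere (2023): \emph{Non-distributive description logic}. arXiv:2307.09561.
\bibitem{brz} J.~A.~Brzozowski (1964): \emph{Derivatives of regular expressions}. Journal of the ACM 11.
\bibitem{vague} W.~Conradie, A.~Palmigiano, C.~Robinson, A.~Tzimoulis \& N.~Wijnberg (2019): \emph{The logic of vague categories}. Preprint.
\bibitem{refut} A.~De Domenico, G.~Greco, A.~Palmigiano, M.~Piazza \& A.~Sabatini (2026): \emph{Refutation calculi for lattice-based logics: from display to tableaux}. arXiv:2605.24717.
\bibitem{DM} Y.~Ding \& K.~Manoorkar (2025): \emph{Fuzzy lattice-based description logic}. Proceedings of LSFA 2024. arXiv:2506.05833.
\bibitem{FJN} R.~Freese, J.~Je\v{z}ek \& J.~B.~Nation (1995): \emph{Free Lattices}. American Mathematical Society.
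\bibitem{GJ} N.~Galatos \& P.~Jipsen (2013): \emph{Residuated frames with applications to decidability}. Transactions of the American Mathematical Society 365.
\bibitem{greco} G.~Greco, P.~Jipsen, F.~Liang, A.~Palmigiano \& A.~Tzimoulis (2018): \emph{Algebraic proof theory for LE-logics}. arXiv:1808.04642.
\bibitem{KN} E.~Kushilevitz \& N.~Nisan (1997): \emph{Communication Complexity}. Cambridge University Press.
\bibitem{query} K.~Manoorkar \& R.~Wang (2024): \emph{Query answering in lattice-based description logic}. arXiv:2409.02289.
\bibitem{whitman} P.~M.~Whitman (1941): \emph{Free lattices}. Annals of Mathematics 42.
\bibitem{williams} R.~Williams (2005): \emph{A new algorithm for optimal 2-constraint satisfaction and its implications}. Theoretical Computer Science 348.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:add}}\label{app:proof}

Let $A'$ and $X'$ be the enlarged sets. Put $c_a=\mathbf a$ and $c_x=\mathbf x$ for the old individuals. For all $a\in A'$ and $x\in X'$, define
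\[
I'(a,x)=d(c_a,c_x),\qquad R'_\Box(a,x)=d(c_a,\Box c_x),\qquad R'_\Diamond(x,a)=d(\Diamond c_a,c_x).
\]
By Lemma \ref{lem:d}(4), the old entries are unchanged. For old concepts $c$ and $e$,
\begin{equation}\label{eq:dense}
d(c,e)=\bigwedge_{a\in A'}\big(d(c_a,c)\to d(c_a,e)\big)=\bigwedge_{x\in X'}\big(d(e,c_x)\to d(c,c_x)\big).
\end{equation}
Indeed, $d(c,e)$ is below every term of these meets by Lemma \ref{lem:d}(1), and the meets over the old individuals already equal $d(c,e)$.

Define $\ext{c'}(a)=d(c_a,c)$ and $\itn{c'}(x)=d(c,c_x)$. Applying \eqref{eq:dense} to $d(c,c_x)$ and to $d(c_a,c)$ shows that $c'$ is a formal concept of $(A',X',I')$. The column $R'_\Box(\cdot,x)$ is the extension of $(\Box c_x)'$. By Lemma \ref{lem:d}(3), the row $R'_\Box(a,\cdot)$ is the intension of $(\bd c_a)'$. So $R'_\Box$ is $I'$-compatible.

The map $c\mapsto c'$ preserves meets and joins by Lemma \ref{lem:d}(2). By \eqref{eq:dense} and Lemma \ref{lem:d}(3),
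\[
\ext{\Box(c')}(a)=\bigwedge_{x\in X'}\big(d(c,c_x)\to d(\bd c_a,c_x)\big)=d(\bd c_a,c)=\ext{(\Box c)'}(a).
\]
The statements about $\Diamond$ are dual.\qed

\section{Model for the example ABoxes}\label{app:model}

We construct a model of $\A_m$ over the two-element algebra. Let $E$ consist of a point $*$ and points $e_i^0,e_i^1$ for $1\le i\le m$. Let $L$ be the family of those subsets of $E$ that contain $*$ whenever they contain both $e_i^0$ and $e_i^1$ for some $i$. It contains $E$ and is closed under intersections, so it is a finite lattice. Let $K=L^{2N+1}$, with coordinates $0,\dots,2N$. Let $\sigma$ be the automorphism of $K$ given by $\sigma(c)_r=c_{r+1}$, with indices modulo $2N+1$.

Take $A=X=K$. Let $I(a,x)=1$ iff $a\le x$, and $R_\Box(a,x)=1$ iff $a\le\sigma(x)$. Let all other modal relations be constantly $1$. The extensions are the principal down-sets and the intensions are the principal up-sets. So the relations are $I$-compatible, the concept lattice is $K$, and $\Box$ acts as $\sigma$.

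Interpret $p_i^\epsilon$ as $\{e_i^\epsilon\}$ and $z_i$ as $E\setminus\{e_i^0,e_i^1\}$ in every coordinate. Interpret $q$ as $\emptyset$ in coordinate $N$ and as $E$ in the other coordinates. Interpret $b$ as the element of $K$ denoted by $S$, so that $1\le b:S$ holds.

In every coordinate, $P_i^\epsilon$ is $\{e_i^\epsilon\}$. Hence $*$ belongs to every coordinate of $\Box^kP_i^0\vee\Box^kP_i^1$, and it also belongs to every coordinate of $z_i$. Coordinate $0$ of $Q_0$ is the meet of the coordinates $r\ne N$ of $q$, which is $E$. So coordinate $0$ of $S$ contains $*$.

By downward induction on $j$, coordinate $N$ of $T_j$ is $\{e_i^{g_j(i)}\mid1\le i\le m\}$. Indeed, this set belongs to $L$, and the step from $T_{j+1}$ to $T_j$ removes the point with index $i_j$ and adds the other point with that index. Coordinate $0$ of $\Box^NT_1$ is coordinate $N$ of $T_1$, so it does not contain $*$. Therefore $S\not\le\Box^NT_1$, and $1\not\le b:\Box^NT_1$ holds as well.

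\end{document}
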